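# Sensitivity and the Gradients of a Single Causal Transformer: A Depth Law at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis et al. (2021) state that the gradient variance at layer $i$ of a deep network is proportional to the increment $S_i-S_{i-1}$ of its sensitivity. That law averages over initializations and is derived from rules that neglect finite width. We prove a depth law for the gradients of one randomly drawn network. It covers causal softmax Transformers with Gaussian initialization, RMS normalization and an activation of moderate gain, including ReLU, leaky ReLU and GELU. For pre-norm residual models with increments of order $1/i$ and any fixed width $d\ge4$, the squared gradient norm at layer $i$ of $N$ is
$$(S_i-S_{i-1})\,e^{\gamma(S_N-S_i)+M_N-M_i}.$$
This holds almost surely for large $N$ and all layers at once, up to powers of $\log N$ and the layer's own feature norm. The constant $\gamma$ has a closed form, and $M$ is a martingale that rescales to Brownian motion with sensitivity as its clock. For the Catformer we show that the Brownian term and the width correction disappear. With ReLU, proportionality then holds in probability as $i\to\infty$, up to a factor local to the layer and uniformly in $N$.

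## 1. Introduction

The distribution of gradient norms over layers is a basic diagnostic for a Transformer at initialization. Computing it requires a backward pass through normalization and attention. Davis et al. (2021), building on Liu et al. (2020), offered a shortcut. Their Theorem 1 says that, once activation variance is controlled, the gradient variance at layer $i$ is proportional to the increment of a forward quantity called sensitivity. We call this the *proportionality law*.

However, the law leaves three questions open. It is worked out with a linear map standing in for attention. It treats normalization as having no effect on sensitivity, which is not exact at finite width. Finally, it concerns an average, while training starts from a single draw of the weights.

We address all three for causal Transformers with Gaussian weights, fixed width and growing depth. The input, context length, number of heads and softmax temperature are arbitrary but fixed. The activation and the residual weights must satisfy Assumptions 1 and 2 below.

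First, we determine the joint behavior of all layerwise gradient norms of a **pre-norm** Transformer of width $d\ge4$ (Theorem 1). Sensitivity still governs the answer. Its increment sets the local scale, and the sensitivity accumulated *after* a layer is the running time of a geometric Brownian correction with explicit drift and variance. For ReLU both coefficients tend to zero as $d\to\infty$, in agreement with the proportionality law. At each finite width the correction is unbounded in depth.

Second, we show that the **Catformer** has no such random correction at any width (Theorem 2). The two architectures have the same logarithmic sensitivity. With ReLU, only concatenation makes the proportionality law a property of individual networks.

## 2. Background and Preliminaries

Section 2.1 specifies the networks. Section 2.2 recalls the metrics and what is known about them.

### 2.1. Architectures

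The state after block $k$ consists of tokens $x_k^1,\dots,x_k^n$. The inputs $x_0^a\in\mathbb R^d$ are arbitrary nonzero vectors. Block $k$ computes

$$u_{k-1}^a=x_{k-1}^a/r_{k-1}^a,\qquad r_{k-1}^a=\|x_{k-1}^a\|\qquad\text{(Normalization)}\tag{1}$$

$$y_k^a=W_k\,h_k^a(u_{k-1}^1,\dots,u_{k-1}^a)\in\mathbb R^d\qquad\text{(Module)}\tag{2}$$

$$x_k^a=\begin{cases}x_{k-1}^a+\beta_ky_k^a&\text{(pre-norm residual)}\\ \mathsf{concat}[x_{k-1}^a,y_k^a]&\text{(Catformer).}\end{cases}\tag{3}$$

A network of depth $N$ outputs $u_N^1,\dots,u_N^n$. Equation (1) is RMS normalization without an offset, up to a constant. All weight matrices have independent $\mathcal N(0,1)$ entries, and we write the scale factors explicitly. The weights of block $k$ are denoted $\theta_k$.

**Modules.** Odd blocks use causal attention with $n_h$ heads of dimension $m'$ and any inverse temperature $\vartheta\ge0$. The vector $h^a$ concatenates, over independent heads,
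$$\frac{1}{\sqrt{n_hm'}}\,W^V\sum_{b\le a}A_{ab}u^b,\qquad A_{ab}=\operatorname{softmax}_{b\le a}\big(\vartheta\langle W^Qu^a,W^Ku^b\rangle\big).$$
Even blocks are feed-forward with any hidden width $m$, so that $h^a=m^{-1/2}\phi(W^Fu^a)$.

We scale $\phi$ so that $\mathbb E\phi(G)^2=1$ for $G\sim\mathcal N(0,1)$. The *gain* of the activation and the mean gain of the two modules are
$$\chi_F=\mathbb E\phi'(G)^2,\qquad \chi=(1+\chi_F)/2 .$$

**Assumption 1.** The activation $\phi$ is Lipschitz, and $\phi'$ is Lipschitz on each side of $0$. If $n\ge2$, then $\chi_F<\sqrt2-\frac14\approx1.164$.

ReLU and leaky ReLU have $\chi_F=1$. GELU has $\chi_F=1+1/(3+2\pi\sqrt3)\approx1.072$.

**Residual weights.** Put $\Lambda_k=1+\sum_{l\le k}\beta_l^2$ and $\rho_k=\beta_k^2/\Lambda_k$. In a residual model, dividing $x_k$ by $\sqrt{\Lambda_k}$ controls the activation variance and changes no output.

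**Assumption 2.** The weights satisfy $\beta_{2l-1}=\beta_{2l}>0$, and $k\rho_k$ lies between two positive constants.

The standard pre-norm model has $\beta_k=1$ and $\rho_k=1/(k+1)$. We use these values for the Catformer too.

### 2.2. Theoretical metrics for stability

**Gradient norms.** We study the random variables
$$g_{i,N}=\frac1n\sum_{a=1}^n\Big\|\frac{\partial u_N^a}{\partial\theta_i}\Big\|_F^2 .$$
Because the weights are standardized, each parameter is counted in proportion to its initialization variance, as in Proposition 1 of Davis et al. (2021).

**Sensitivity.** With the sensitivity of one module as the unit, the composition rules of Davis et al. assign to depth $k$ the value
$$S_k=\rho_1+\dots+\rho_k .$$
We use "sensitivity" for this deterministic sequence. Under Assumption 2, $S_k=\log\Lambda_k+O(1)$ and $S_k\asymp\log k$. The proportionality law predicts that $g_{i,N}$ has average size proportional to $S_i-S_{i-1}$.

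**Earlier results.** Doshi et al. (2023) obtain power laws for mean Jacobian norms of infinitely wide pre-norm networks without attention. Alekseev (2026) extends this analysis to Transformers under mean-field and uniform-attention approximations.

Without normalization or attention, log-normal fluctuations appear when depth and width grow together (Hanin & Nica, 2020; Li et al., 2021). Caesar (2026) computes the leading width correction to typical gradient growth in plain networks. Littwin et al. (2020) bound the fluctuations of unnormalized ReLU DenseNets independently of depth, which is the closest precedent for our Theorem 2.

The closest precedent for Theorem 1 is Scardala et al. (2026). They compute exact finite-width Lyapunov exponents for a continuous-depth *post-norm* model, at inputs whose tokens all coincide. We treat the discrete pre-norm network at arbitrary inputs, and we obtain the fluctuations as well as the exponent. The unnormalized stream carries a radial variable that the post-norm model lacks, and this changes the exponent.

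## 3. Sensitivity for a Single Network

Section 3.1 defines the coefficients of the depth law, and Section 3.2 gives the properties behind it. Section 3.3 evaluates the coefficients for standard models. Section 3.4 states the main theorem. Throughout this section the model is pre-norm, $d\ge4$, and Assumptions 1 and 2 hold. Proofs are in Appendices A–D.

### 3.1. Drift and variance

**Definition 1.** Let $c$ be the first coordinate of a uniform unit vector in $\mathbb R^d$, and let $s=1-c^2$. Define
$$q=\frac{1}{\mathbb E[(1+\chi s)^{-1}]}-1,\qquad\gamma=q-1,\qquad\sigma^2=\frac{1+q}{d-2}\Big(4q+\mathbb E[s f'(c)^2]\Big),$$
where
$$f'(c)=\frac{2(d-2)}{(1-c^2)^{(d-1)/2}}\int_{-1}^c\frac{q-\chi(1-t^2)}{1+\chi(1-t^2)}\,(1-t^2)^{(d-3)/2}\,dt .$$

Equivalently, $\gamma=1/{}_2F_1(1,\frac{d-1}2;\frac d2;-\chi)-2$. The variable $c$ represents the cosine between a token and its perturbation. Normalization passes only the fraction $s$ of the squared perturbation to the module.

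### 3.2. Properties

**Proposition 1 (Coefficients).** *We have $\sigma^2>0$ and*
$$\chi\max\Big\{\frac{d-1}{d+\chi},\frac{d-3}{d-2}\Big\}\le q\le\chi\Big(1-\frac1d\Big).$$
*For $d=4$, $q=(\chi-1+\sqrt{1+\chi})/2$. If $\chi_F<\sqrt2-\frac14$, then $q>\chi-\frac38$. As $d\to\infty$,*
$$\gamma=\chi-1-\frac\chi d+O(d^{-2}),\qquad\sigma^2=\frac{4\chi(1+\chi)}d+O(d^{-2}).$$

The next result holds at every input and temperature. It lets us handle attention without approximating it.

**Proposition 2 (Alignment of tokens).** *There is $\delta_0>0$ such that, almost surely, $\|x_k^a-x_k^1\|\le k^{-\delta_0}r_k^1$ for all $a$ and all large $k$.*

Let $J_{i,N}$ be the Jacobian of $(x_N^a)_a$ with respect to $(x_i^a)_a$. Let $P_k^a$ be the projection orthogonal to $u_k^a$. Fix $v_0\ne0$ and put $v_k=(\partial x_k^1/\partial x_0^1)v_0$.

**Proposition 3 (One tangent controls every layer).** *There is a constant $C$ such that, almost surely, for all large $N$ and all $i\le N$,*
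$$\|J_{i,N}\|\le S_N^C\,\frac{\|v_N\|}{\|v_i\|},\qquad\|P_N^1v_N\|\ge S_N^{-C}\|v_N\| .$$

### 3.3. Example: standard pre-norm Transformers

Take $\beta_k=1$, so that $S_N=\log N+O(1)$. For ReLU, Proposition 1 gives
$$-\frac2{d+1}\le\gamma\le-\frac1d,\qquad \sigma^2=\frac8d+O(d^{-2}),$$
with $\gamma=1/\sqrt2-1$ at $d=4$. For GELU, the same bounds give $\gamma<0$ when $d\le28$ and $\gamma>0$ when $d\ge58$.

### 3.4. Sensitivity and stability

Let $Z_i=\|h_i^1\|^2$. These variables are independent, have mean one, and have laws that depend only on the parity of $i$. A lower bound on gradients needs such a local factor, since all ReLU units of a layer can be inactive. For attention layers, $Z_i>0$ almost surely.

**Theorem 1.** *Consider the causal pre-norm Transformer of Section 2.1 with $d\ge4$, under Assumptions 1 and 2. There are a square-integrable martingale $(M_k)$ and a constant $C$ with the following properties.*

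*(i) Almost surely, for all large $N$ and simultaneously for all $1\le i\le N$,*
$$S_N^{-C}Z_i\;\le\;\frac{g_{i,N}}{(S_i-S_{i-1})\exp\big(\gamma(S_N-S_i)+M_N-M_i\big)}\;\le\;S_N^{C}.$$

*(ii) Almost surely $M_N/S_N\to0$. With $i_N(t)=\max\{i:S_i\le tS_N\}$, the process $\big(M_{i_N(t)}/(\sigma\sqrt{S_N})\big)_{0\le t\le1}$ converges in law to standard Brownian motion.*

On a logarithmic scale the drift has order $S_N$, the fluctuations have order $\sqrt{S_N}$, and the error has order $\log S_N$. Neither $\gamma$ nor $\sigma$ depends on the input, context length, temperature, heads, hidden width or residual weights.

**Corollary 1.** *Under the same assumptions:*

*(a) Almost surely, $S_N^{-1}\log g_{1,N}\to\gamma$ and $S_N^{-1}\log\sum_{i\le N}g_{i,N}\to\max(\gamma,0)$.*

*(b) The variable $(\log g_{1,N}-\gamma S_N)/\sqrt{S_N}$ converges in law to $\mathcal N(0,\sigma^2)$. The same holds with $g_{1,N}$ replaced by $(g_{1,N}/\rho_1)/(g_{i,N}/\rho_i)$, where $i$ is the last attention block.*

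By (a), the first-layer gradient of a pre-norm ReLU Transformer vanishes almost surely at every width $d\ge4$. By (b), no constant of proportionality fits both ends of the network to within bounded factors. This remains true if the constant is random and the gain is tuned to make $\gamma=0$.

## 4. The Catformer

A residual addition changes a squared norm through a cross term of relative size about $k^{-1/2}$. The squares of these terms are not summable, and this produces the Brownian motion in Theorem 1. Concatenation has no cross term.

Let $\Omega_i=d^{-1}\|\partial y_i^1/\partial\theta_i\|_F^2$. This is local to block $i$. Its law depends only on the parity of $i$, and its mean is $2$ for attention and $1+\chi_F$ for feed-forward blocks.

**Theorem 2.** *For the causal Catformer of Section 2.1 with any $d\ge1$, under Assumption 1,*
$$\sup_{N\ge i}\left|\frac{g_{i,N}}{(S_i-S_{i-1})\,e^{(\chi-1)(S_N-S_i)}}-\Omega_i\right|\longrightarrow0\quad\text{in probability as }i\to\infty .$$

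For ReLU this reads $g_{i,N}=(\Omega_i+o_{\mathbb P}(1))(S_i-S_{i-1})$, however many blocks follow block $i$. The proof is in Appendix E.

## 5. Conclusion

Sensitivity describes the gradient profile of an individual causal Transformer at finite width. It acts as the clock of a Brownian correction in pre-norm models, and concatenation removes that correction.

The results concern initialization and are asymptotic in depth at fixed width. The width corrections to the coefficients have order $1/d$, so they accumulate slowly in wide models. We have not computed $\mathbb E g_{i,N}$, which rare initializations may dominate. Bidirectional attention and gated combinations are not covered.

## A. Conventions and the Coefficients

The proofs adapt classical ideas. These are averaging over a stationary direction (Furstenberg, 1963), correcting a log-norm to a martingale (see Benoist & Quint, 2016), tracking areas under Gaussian matrices (Newman, 1986), and bounding the escape rate of a walk (Dvoretzky & Erdős, 1951).

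Let $\mathcal F_k=\sigma(\theta_1,\dots,\theta_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. A quantity indexed by $k$ is *predictable* if it is $\mathcal F_{k-1}$-measurable. *Eventually* means almost surely for all large values of the index. Constants $C$ are deterministic and may depend on the fixed model and input. Almost surely no token or feed-forward preactivation vanishes, so all derivatives exist.

We use three standard facts.

- A nonnegative supermartingale ever exceeds $K$ times its initial value with probability at most $1/K$.
- A square-integrable martingale converges almost surely where its bracket (the sum of its conditional variances) is finite. Elsewhere it is of smaller order than its bracket.
- A martingale array converges in law to Brownian motion if its bracket at each time $t$ tends to $t$ in probability and its summed conditional fourth moments tend to zero in probability (Durrett & Resnick, 1978).

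Half the spherical Laplacian acts on functions of $c$ as
$$\mathcal AF=\tfrac12\big[(1-c^2)F''-(d-1)cF'\big].$$
The density of $c$ is proportional to $(1-c^2)^{(d-3)/2}$. For smooth $\psi$ with $\mathbb E\psi(c)=0$, the equation $\mathcal AF=\psi$ is solved by
$$F'(c)=2(1-c^2)^{-(d-1)/2}\int_{-1}^c\psi(t)(1-t^2)^{(d-3)/2}dt.\tag{4}$$
The substitution $t=-1+(1+c)t'$ shows that $F$ is smooth at $-1$. The zero mean gives the same at $1$. In particular,
$$\mathcal Af=(d-2)\frac{q-\chi s}{1+\chi s}.$$

**Proof of Proposition 1.** We have $\mathbb Es=1-1/d$ and $\mathbb Es^{-1}=(d-2)/(d-3)$. Jensen's inequality gives the upper bound on $q$. The chord bound $(1+\chi s)^{-1}\le1-s+s/(1+\chi)$ gives the first lower bound. Since $1/s$ decreases and $s/(1+\chi s)$ increases,
$$\mathbb E\frac1{1+\chi s}\le\mathbb E\frac1s\;\mathbb E\frac{s}{1+\chi s},$$
which is the second lower bound. Thus $q>0$ and $\sigma^2>0$.

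For $d=4$, $c$ has the semicircle law, and $\mathbb E(1+\chi s)^{-1}=\frac2\chi\big(1-(1+\chi)^{-1/2}\big)$. This gives the stated value.

If $\chi_F<\sqrt2-\frac14$, then $\chi<1.083$. For $d=4$ we get $\chi-q<0.33$. For $d\ge5$ we get $\chi-q\le\chi(1+\chi)/(5+\chi)<0.372$.

Expanding in $c^2$, with $\mathbb Ec^4=O(d^{-2})$, gives the expansion of $q$ and shows $\mathbb E(\mathcal Af)^2=O(1)$. The spectral gap of $-\mathcal A$ is $(d-1)/2$, so
$$\mathbb E[sf'^2]=-2\,\mathbb E[f\mathcal Af]\le\tfrac4{d-1}\mathbb E(\mathcal Af)^2=O(1/d).$$
The expansion of $\sigma^2$ follows. ∎

## B. The Forward Pass

Appendices B–D concern the pre-norm model. Put $R_k=(1+\|\theta_k\|)^4$. The module and its first derivatives, in the normalized tokens and in the weights, are bounded by $CR_k$. The variable $R_k$ is independent of $\mathcal F_{k-1}$, has moments of every order bounded in $k$, and is eventually at most $C\log^2k$.

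Call $(z_k)$ an *isotropic walk* if $z_k-z_{k-1}=W_k\xi_k$, where $\xi_k$ depends only on the past and on the other weights of block $k$. Given these, the step has law $\mathcal N(0,\|\xi_k\|^2I)$. Write $\nu_k(z)=\mathbb E_k\|\xi_k\|^2$. Tokens, their tangents, and differences of either are isotropic walks.

Define the predictable quantities
$$\varepsilon_k^a=\frac{\beta_k^2}{(r_{k-1}^a)^2},\qquad\zeta_k^a=\mathbb E_k\|h_k^a\|^2\le1,\qquad\varepsilon_k=\varepsilon_k^1,\qquad\tau_k=\sum_{l\le k}\varepsilon_l .$$
Note that $\zeta_k^a=1$ if $k$ is even or $a=1$.

**Lemma 1.** *Eventually $|\log(r_k^a)^2-S_k|\le C\log S_k$. Almost surely,*
$$\varepsilon_k^a=k^{-1+o(1)},\qquad(d-2)\sum_{l\le k}\varepsilon_l^a\zeta_l^a\sim S_k .$$

*Proof.* Drop the index $a$. We have $\mathbb Er_k^2\le C\Lambda_k$ and $\Lambda_{2k}\le C\Lambda_k$. Doob's inequality and Borel–Cantelli give $\max_{k\le2^{j+1}}r_k^2\le j^2\Lambda_{2^j}$ eventually.

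For the lower bound, fix $L>0$ and use the superharmonic function $\psi(x)=\min(1,L/\|x\|)$. Then $\psi(x_k)$ is a supermartingale, so
$$\mathbb P\big(r_l\le L\text{ for some }l\ge k\big)\le\mathbb E\psi(x_k).$$
Convolutions of $\psi$ with probability laws remain superharmonic, and an attention step can only lower their expectation. A feed-forward step has a fixed law independent of the past. Backward induction therefore gives
$$\mathbb E\psi(x_k)\le\mathbb E\psi(x_0+\sqrt T\,G),\qquad T=\sum_{l\le k,\ l\text{ even}}\beta_l^2Z_l,$$
with $G$ an independent standard Gaussian vector.

For even $k$, $\mathbb ET=(\Lambda_k-1)/2$. By Assumption 2, for some $\delta>0$,
$$\operatorname{Var}T/\Lambda_k^2\le C\sum_{l\le k}\rho_l^2(\Lambda_l/\Lambda_k)^2\le Ck^{-\delta}.$$
Chebyshev's inequality bounds the probability above by $Ck^{-\delta}+CL\Lambda_k^{-1/2}$. Take $k=2^j$ and $L=j^{-2}\Lambda_k^{1/2}$, and apply Borel–Cantelli. This proves the first two claims.

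Eventually Taylor's formula applies:
$$\log\frac{r_k^2}{r_{k-1}^2}=2\sqrt{\varepsilon_k}\langle u_{k-1},y_k\rangle+\varepsilon_k\big(\|y_k\|^2-2\langle u_{k-1},y_k\rangle^2\big)+O(\varepsilon_k^{3/2}R_k^3).$$
The remainders are summable. The second term has conditional mean $(d-2)\varepsilon_k\zeta_k$, and its centered sum converges because $\sum\varepsilon_k^2<\infty$. The first terms form a martingale with bracket $4\sum\varepsilon_k\zeta_k$. It is square integrable, because $\|x\|^{-2}$ is superharmonic for $d\ge4$ and hence $\mathbb E\varepsilon_k<\infty$. Since $\log r_k^2\sim S_k\to\infty$, the bracket diverges and the last claim follows. ∎

**Lemma 2 (Forced walks).** *For each $\delta>0$ there are $\varkappa,C>0$ with the following property. Let $z$ be an isotropic walk started at a finite stopping time $k_*$. Let $B\ge\|z_{k_*}\|^2$ be positive and $\mathcal F_{k_*}$-measurable. Let $\alpha_k\ge0$ be predictable, and put $\Theta_k=(d-2)\sum_{k_*<l\le k}\alpha_l$. For $K\ge1$, outside an event of probability $CK^{-\varkappa}$, the condition*
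$$\nu_k(z)\le\alpha_k\big(\|z_{k-1}\|^2+Be^{\Theta_{k-1}}\big)\quad\text{for all }k>k_*\tag{5}$$
*implies $\|z_k\|^2\le KBe^{(1+\delta)\Theta_k}$ for all $k\ge k_*$.*

*Proof.* Choose $\varkappa\in(0,1)$ with $(d+2)\varkappa\le\delta(d-2)$. For $B'>0$ put $Y=\|z\|^2+B'$ and $t=\|z\|^2/Y$. Differentiation gives
$$\tfrac12\Delta Y^\varkappa=\varkappa Y^{\varkappa-1}\big(d-2(1-\varkappa)t\big),$$
$$\tfrac12\Delta^2Y^\varkappa=-2\varkappa(1-\varkappa)Y^{\varkappa-2}\Big[(d-2+2\varkappa)\big(d-2(2-\varkappa)t\big)+2(2-\varkappa)(1-t)\big(d-2(3-\varkappa)t\big)\Big].$$
For $d\ge4$ the two summands in the bracket are at least $8(1-t)$ and $-8(1-t)$. So $\Delta Y^\varkappa$ is superharmonic. A Gaussian step of covariance $\nu I$ therefore raises the mean of $Y^\varkappa$ by at most $\frac\nu2\Delta Y^\varkappa$.

Set $B_k=Be^{\Theta_k}/\varkappa$. The function $t(d-2(1-\varkappa)t)$ increases on $[0,1]$. Hence, when the predictable inequality (5) holds at $k$,
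$$\mathbb E_k(\|z_k\|^2+B_{k-1})^\varkappa\le(\|z_{k-1}\|^2+B_{k-1})^\varkappa\big[1+\varkappa\alpha_k(d-2+2\varkappa+d\varkappa)\big].$$
Put $X_k=(\|z_k\|^2+B_k)^\varkappa e^{-\varkappa(1+\delta)\Theta_k}$. By concavity,
$$\mathbb E_kX_k\le X_{k-1}+(B_k^\varkappa-B_{k-1}^\varkappa)e^{-\varkappa(1+\delta)\Theta_k}.$$
The last terms are predictable and sum to at most $(B/\varkappa)^\varkappa\int_1^\infty t^{-1-\delta}dt$. Add the unspent part of this bound to $X_k$, and stop just before (5) first fails. The result is a nonnegative supermartingale with initial value at most $CB^\varkappa$. The maximal inequality finishes the proof. ∎

**Proof of Proposition 2.** We induct on $a\ge2$. Suppose the earlier tokens satisfy the claim with exponent $\delta$. Put $z=x^a-x^1$, and note that
$$\|u^a-u^1\|^2\le\|z\|^2/(r^1r^a).$$

*Feed-forward steps.* The Hermite expansion of $\phi$ and the inequality $1-t^l\le l(1-t)$ on $[-1,1]$ give $\mathbb E_k\|h^a-h^1\|^2\le\chi_F\|u^a-u^1\|^2$. Thus
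$$\nu_k(z)\le\chi_F\sqrt{\varepsilon_k^1\varepsilon_k^a}\,\|z_{k-1}\|^2\qquad(k\text{ even}).\tag{6}$$

*Attention steps.* By induction,
$$\sum_bA_{ab}u^b=A_{aa}u^a+(1-A_{aa})u^1+O(k^{-\delta}).$$
Put $\mu_k=\mathbb E_kA_{aa}^2$. The value weights are independent of $A$. So for any $\eta>0$, eventually
$$\nu_k(z)\le(\mu_k+\eta)\sqrt{\varepsilon_k^1\varepsilon_k^a}\,\|z_{k-1}\|^2+C_\eta\beta_k^2k^{-2\delta}\qquad(k\text{ odd}).\tag{7}$$
We have $A_{aa}\le A_{aa}/(A_{aa}+A_{a1})$. The right side has conditional mean $\frac12$, by the symmetry $W^Q\mapsto-W^Q$. Hence $\mu_k\le\frac12$ and
$$\zeta_k^a\ge\mathbb E_k(2A_{aa}-1)^2-o(1)\ge4\mu_k-1-o(1).$$

*Combining the two.* The minimum of $\sqrt{2\max(1,4\mu)}-\mu$ over $[0,\frac12]$ is $\sqrt2-\frac14$, which exceeds $\chi_F$. Let $\alpha_k$ be the coefficient of $\|z_{k-1}\|^2$ in (6) or (7). For odd $k$ we have $\varepsilon_{k+1}^b/\varepsilon_k^b\to1$. So for small $\eta$ and every $p<1$ close enough to $1$, eventually for odd $k$,
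$$\alpha_k+\alpha_{k+1}\le p\sqrt{2\varepsilon_k^1\,(1+\zeta_k^a)\varepsilon_k^a}\le\frac p2\big(2\varepsilon_k^1+(1+\zeta_k^a)\varepsilon_k^a\big).\tag{8}$$
Whenever the left side is smaller than the right side, increase $\alpha_{k+1}$ until they agree. This keeps it predictable. Lemma 1 now gives
$$\bar\Theta_k:=(d-2)\sum_{l\le k}\alpha_l\sim pS_k .$$

The last term in (7) is at most $C\alpha_kr_{k-1}^1r_{k-1}^ak^{-2\delta}$. Since $S_k\asymp\log k$, this is eventually at most $\alpha_ke^{\bar\Theta_{k-1}}$ if $p$ is close enough to $1$. So almost surely (5) holds from some integer $k_*$ onward, with $B=\|z_{k_*}\|^2+e^{\bar\Theta_{k_*}}$.

Apply Lemma 2 to each integer $k_*$ and let $K\to\infty$. This yields $\|z_k\|^2=O(e^{p'S_k})$ almost surely, for a deterministic $p'<1$. Comparison with Lemma 1 completes the induction. ∎

## C. The Jacobian

### C.1. A uniform expansion

Define checkpoints $k_j=\min\{k:\tau_k\ge j\}$. Let $\mathcal G_k$ be the event that $k$ exceeds a large constant and
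$$R_k\le k^{1/20},\qquad\varepsilon_k\le k^{-9/10},\qquad\min_ar_{k-1}^a\ge r_{k-1}^1/2 .$$
This event holds eventually. Whenever we apply the next lemma, we freeze the process started at $k_j$ at the first later failure of $\mathcal G_k$. For large $j$ this changes nothing.

**Lemma 3.** *For each $j$, let $(D_k)_{k>k_j}$ be adapted and let $\omega_k\in[0,1]$ be predictable. Suppose that on $\mathcal G_k$,*
$$D_k=\omega_k\big(\sqrt{\varepsilon_k}L_k+\varepsilon_kQ_k+O(\varepsilon_k^{3/2}R_k^3)\big),$$
*where $\mathbb E_kL_k=0$, $|L_k|\le CR_k$ and $|Q_k|\le CR_k^2$, with constants uniform in $j$. Then for each $\delta>0$, eventually in $j$ and for all $N\ge k_j$,*
$$\Big|\sum_{k_j<k\le N}(D_k-\omega_k\varepsilon_k\mathbb E_kQ_k)\Big|\le\delta\sum_{k_j<k\le N}\omega_k\varepsilon_k+C_\delta\log j .$$

*Proof.* Let $X_k$ be the summand on the left multiplied by $1_{\mathcal G_k}$. Then $|X_k|\le C$ and $\mathbb E_kX_k^2\le C\omega_k\varepsilon_k$. Also $|\mathbb E_kX_k|\le Ck^{-5/4}$, because only the condition on $R_k$ is not predictable, and $R_k$ has all moments. For $|t|\le1$ it follows that
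$$\mathbb E_ke^{tX_k}\le\exp\big(Ck^{-5/4}+Ct^2\omega_k\varepsilon_k\big).$$
Apply the maximal inequality at level $j^2$ to the resulting supermartingales, with $t=\pm\min(1,\delta/C)$. Borel–Cantelli concludes. ∎

We call $\mathbb E_kQ_k$ the *drift*. Write $X\approx Y$ if, for every $\delta>0$, eventually in $j$ and for all $N\ge k_j$,
$$|X-Y|\le\delta(\tau_N-j)+C_\delta\log j .$$
Unmarked sums below run over $k_j<k\le N$.

### C.2. The first token

The first token evolves autonomously, and we drop its index. Let $w$ be either $v$ or a tangent started from a basis vector at time $k_j$. Almost surely it never vanishes. Put $c=\langle u,w\rangle/\|w\|$ and $s=1-c^2$. Let $\chi_k=1$ for odd $k$ and $\chi_k=\chi_F$ for even $k$.

The relative increments of $x$ and $w$ are
$$\sqrt{\varepsilon_k}\,W_kh_k\qquad\text{and}\qquad\sqrt{\varepsilon_k}\,W_k\,\partial h_k\big[Pw/\|w\|\big].$$
A Gaussian matrix maps $u$ and $Pw$ to independent vectors. The two increments therefore have conditional covariances $\varepsilon_kI$ and $\varepsilon_k\chi_ksI$, and zero cross-covariance. Taylor's formula gives the expansion required in Lemma 3, with these drifts:

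| Function | Drift |
|---|---|
| $\log r^2$ | $d-2$ |
| $\log\Vert w\Vert^2$ | $(d-2)\chi_ks$ |
| $F(c)$, with $F$ smooth | $(1+\chi_ks)\mathcal AF(c)$ |

For smooth $\psi$, the sum $\sum(\chi_k-\chi)\varepsilon_k\psi(c_{k-1})$ is eventually bounded by $1$ in absolute value. Indeed, the terms at an odd $k$ and at $k+1$ cancel up to $O(\varepsilon_k^{3/2}R_k)$, because $\beta_k=\beta_{k+1}$. We may thus replace $\chi_k$ by $\chi$ in such sums.

Define $\langle\psi\rangle=(1+q)\,\mathbb E[\psi(c)/(1+\chi s)]$, with $c$ distributed as in Definition 1. Then $\langle1\rangle=1$ and $\langle\chi s\rangle=q$. Use (4) to solve $\mathcal AF=(\psi-\langle\psi\rangle)/(1+\chi s)$. Since $F$ is bounded, Lemma 3 applied to $F(c_k)$ gives
$$\sum\varepsilon_k\psi(c_{k-1})\approx\langle\psi\rangle(\tau_N-j).\tag{9}$$
Consequently,
$$\log\frac{r_N^2}{r_{k_j}^2}\approx(d-2)(\tau_N-j),\qquad\log\frac{\|w_N\|^2}{\|w_{k_j}\|^2}\approx(d-2)q(\tau_N-j).\tag{10}$$

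From now on, $c$ and $s$ refer to $v$.

**The martingale.** Consider $\Phi=\log\|v\|^2-q\log r^2+f(c)$. With $\chi_k$ replaced by $\chi$, its drift is
$$(d-2)(\chi s-q)+(1+\chi s)\mathcal Af=0 .$$
Let $M_N=\sum_{1\le k\le N}\sqrt{\varepsilon_k}L_k$ collect its first-order Taylor terms. As in Lemma 1, $M$ is square integrable, and the centered quadratic terms and remainders have convergent sums. So $\Phi_k-M_k$ is almost surely bounded. By Lemma 1, eventually
$$\big|\log\|v_k\|^2-qS_k-M_k\big|\le C\log S_k .\tag{11}$$
Radial and spherical gradients are orthogonal, so
$$\mathbb E_kL_k^2=4q^2+4\chi_ks+(1+\chi_ks)\,sf'(c)^2 .$$
By (9) and Lemma 1, the bracket of $M_N$ is almost surely asymptotic to
$$\big(4q^2+4q+(1+q)\mathbb E[sf'^2]\big)\tau_N\sim\sigma^2S_N .\tag{12}$$

**Comparing tangents.** Rescale $v$ so that $\|v_{k_j}\|=1$, and let $w$ start from a basis vector at $k_j$. Put
$$\lambda=\frac{\langle v,w\rangle}{\|v\|^2},\qquad\ell=\frac{\|v\wedge w\|}{\|v\|^2}.$$
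Then $\|w\|^2=(\lambda^2+\ell^2)\|v\|^2$. We bound both terms. The case $\ell_{k_j}=0$ is trivial.

Let $E$ be an orthonormal $d\times2$ frame of the plane of $v$ and $w$, with first column $v/\|v\|$. Its increment is $\sqrt{\varepsilon_k}\,G$, where $G=W_k\xi$ and $\xi=\partial h_k[PE]$. The quadratic term in the logarithm of its Gram determinant is
$$\operatorname{tr}G^\top G-\tfrac12\operatorname{tr}\big[(E^\top G+G^\top E)^2\big].$$
Its conditional mean is $(d-3)\,\mathbb E_k\|\xi\|_F^2\le(d-3)\chi_k(1+s)$. The Taylor constants are uniform because $E$ is orthonormal.

The drift of $\log\ell^2$ is therefore at most $\chi_k\big(d-3-(d-1)s\big)$. Its average in (9) is $(d-3)\chi-(d-1)q$, which is negative by Proposition 1. So for some $C_1,\delta>0$, eventually in $j$,
$$\ell_k\le j^{C_1}e^{-\delta(\tau_k-j)}\qquad(k\ge k_j).$$

Let $e_1,e_2$ be the columns of $E$ at time $k-1$, and let $T_k$ be the one-step Jacobian of the first token. Then
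$$\lambda_k-\lambda_{k-1}=\ell_{k-1}\frac{\langle T_ke_1,T_ke_2\rangle}{\|T_ke_1\|^2},$$
where $e_2$ is oriented toward $w$. The fraction has an expansion as in Lemma 3, since $e_1\perp e_2$. Apply that lemma with $\omega_k=\min(1,j^{-C_1}\ell_{k-1})$. Because $\sum\omega_k\varepsilon_k\le C$, we obtain $|\lambda_N|\le j^C$. Undoing the rescaling, eventually in $j$,
$$\|w_N\|\le j^C\|v_N\|/\|v_{k_j}\|\qquad(N\ge k_j).\tag{13}$$

**The final projection.** We claim that $1/\|x_k\wedge v_k\|$ is a supermartingale from any time at which it is finite. Given the past and the other weights, each column $G$ of $W_k$ adds a step $(t_1G,t_2G)$ to the pair $(x,v)$. A rotation mixing the two vectors preserves their area and makes $t_2=0$. The claim then follows from the superharmonicity of $1/\|\cdot\|$ in dimension $d-1\ge3$.

Let $k_j'$ be the first $k\ge k_j$ with $s_k\ge\frac14$. Proposition 1 gives $\langle s\rangle=q/\chi\ge\frac12$, so (9) implies $\tau_{k_j'}\le j+C\log j$ eventually. By the maximal inequality and Borel–Cantelli, eventually the area after time $k_j'$ never falls below $j^{-2}$ times its value at $k'_j$.

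Given a large $N$, take $j=\lfloor\tau_N-C'\log\tau_N\rfloor$, with $C'$ large enough that $k_j'\le N$. By (10), $\log r$ and $\log\|v\|$ vary by $O(\log j)$ on $[k_j,N]$. Hence $s_N\ge j^{-C}$. Since $j\le S_N$ eventually, this proves the second inequality of Proposition 3.

### C.3. The other tokens

For an adapted tangent $(w^1,\dots,w^n)$, put $z^a=w^a-w^1$. Let $\chi_k'=\frac14$ for odd $k$ and $\chi_k'=\chi_F$ for even $k$. The average of these two values is $\chi-\frac38$.

**Lemma 4.** *There is $\delta_1>0$ such that, for each $\eta>0$, eventually in $k$, every tangent and every $a\ge2$ satisfy*
$$\nu_k(z^a)\le\varepsilon_k\Big[(\chi_k'+\eta)\|z_{k-1}^a\|^2+C_\eta\sum_{1<b<a}\|z_{k-1}^b\|^2+k^{-\delta_1}\|w_{k-1}^1\|^2\Big].$$

*Proof.* By Proposition 2, the derivative of $u^b$ along the tangent is
$$\dot u^b=\frac{P^bz^b}{r^b}+\dot u^1+O\Big(k^{-\delta_0}\frac{\|w^1\|}{r^1}\Big),$$
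and $r^b/r^1\to1$.

In a feed-forward block, $\dot h^a=m^{-1/2}\phi'(W^Fu^a)\odot W^F\dot u^a$. The part linear in $z^a$ has mean square at most $\chi_F\|z^a\|^2/(r^a)^2$. The preactivations of one unit at $u^a$ and $u^1$ have opposite signs with probability $O(\|u^a-u^1\|)$. So the difference of their $\phi'$ values has fourth moment $O(k^{-\delta_0})$. By Cauchy–Schwarz, the rest of $\dot h^a-\dot h^1$ has mean square $O(k^{-\delta_0/2})\|w^1\|^2/(r^1)^2$.

In an attention head the weights sum to one. The vector to which $W^V$ is applied in $\dot h^a-\dot h^1$ is therefore
$$\sum_{b\le a}A_{ab}(\dot u^b-\dot u^1)+\sum_{b\le a}\dot A_{ab}(u^b-u^1).$$
The softmax has bounded derivative, so the second sum has conditional $L^2$ norm $O(k^{-\delta_0})\max_{b\le a}\|\dot u^b\|$. The differences between logits tend to zero in conditional $L^2$, so $\mathbb E_kA_{aa}^2\to a^{-2}\le\frac14$.

In both cases, separate the part linear in $z^a$ by Young's inequality, and take $\delta_1=\delta_0/4$. ∎

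**Proof of the first inequality of Proposition 3.** Start a tangent from a basis vector of $\mathbb R^{nd}$ at time $k_j$. We show by induction on $a\ge2$ that, for some $p_a<q$ and eventually in $j$,
$$\|z_k^a\|^2\le j^Ce^{(d-2)p_a(\tau_k-j)}\qquad(k\ge k_j).\tag{14}$$

Use (10), the bound $\tau_k\le C\log k$, and the induction hypothesis. Together they bound the last two terms in the bracket of Lemma 4 by $j^Ce^{(d-2)p_0(\tau_{k-1}-j)}$, for some $p_0<q$.

Since $q>\chi-\frac38$, we can choose $\eta>0$ so that $p=\chi-\frac38+\eta$ lies in $(p_0,q)$. Put $\alpha_k=(\chi_k'+\eta)\varepsilon_k$. Pairing consecutive terms gives $\Theta_k=(d-2)p(\tau_k-j)+O(1)$. Apply Lemma 2 with $k_*=k_j$, with $B$ a large power of $j$, with $K=j^{2/\varkappa}$, and with $(1+\delta)p<q$. Borel–Cantelli proves (14).

Combining (13), (14) and the lower bound for $v$ in (10), we obtain, eventually in $j$,
$$\|J_{k_j,N}\|\le j^C\|v_N\|/\|v_{k_j}\|\qquad(N\ge k_j).$$

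It remains to treat $k_j\le i<k_{j+1}$. On $\mathcal G_k$ the one-step Jacobian is $I+\sqrt{\varepsilon_k}\,H_k$, where $H_k$ is linear in $W_k$ and $\|H_k\|\le CR_k$. It is invertible. For each basis vector $e$, Lemma 3 applies to $\log\|J_{k_j,k}^{-\top}e\|^2$, with bounded drift. Since $\tau_i-j\le1$, this gives $\|J_{k_j,i}^{-1}\|\le j^C$. By (10), also $\|v_i\|\le j^C\|v_{k_j}\|$.

Now use $J_{i,N}=J_{k_j,N}J_{k_j,i}^{-1}$ and $j\le S_N$. The finitely many layers before the first valid checkpoint contribute a finite random factor, which is eventually below $S_N$. ∎

## D. Proof of Theorem 1 and Corollary 1

**Theorem 1.** The chain rule gives
$$g_{i,N}\le C\beta_i^2R_i^2\,\frac{\|J_{i,N}\|^2}{\min_a(r_N^a)^2}.$$
Keeping only the first token and the matrix $W_i$ gives
$$g_{i,N}\ge\frac{\beta_i^2Z_i}{n(r_N^1)^2}\Big\|P_N^1\frac{\partial x_N^1}{\partial x_i^1}\Big\|_F^2\ge\frac{\beta_i^2Z_i}{n(r_N^1)^2}\,\frac{\|P_N^1v_N\|^2}{\|v_i\|^2}.$$
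Eventually $\max_{i\le N}R_i\le S_N^C$. Also $\beta_i^2=\rho_ie^{S_i+O(1)}$. By Lemma 1 and Proposition 3, the ratio of $g_{i,N}$ to
$$\rho_i\,e^{-(S_N-S_i)}\,\|v_N\|^2/\|v_i\|^2$$
lies between $S_N^{-C}Z_i$ and $S_N^C$. Insert (11) at $i$ and at $N$. The finitely many indices where (11) fails are absorbed once $N$ is large. This proves (i).

By (12), $M_N=o(S_N)$ almost surely. Since $\rho_k\to0$, (12) also shows that the bracket of $M_{i_N(t)}/(\sigma\sqrt{S_N})$ tends to $t$. The summed conditional fourth moments are at most $CS_N^{-2}\sum_k\varepsilon_k^2$, which tends to zero almost surely. The martingale limit theorem gives (ii). ∎

**Corollary 1.** We have $Z_1>0$ and $\max_{i\le N}|M_i|=o(S_N)$ almost surely. This gives the first limit in (a) and the upper bound in the second. For the lower bound, layer $1$ contributes the exponent $\gamma$. The layers $N/2\le i\le N$ contribute the exponent $0$, because there $S_N-S_i=O(1)$ and $\sum\rho_iZ_i$ is eventually bounded below by the strong law.

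For the last attention block $i$, the variables $\log Z_i$, $S_N-S_i$ and $M_N-M_i$ are bounded in probability. Part (b) now follows from Theorem 1, since $\log S_N=o(\sqrt{S_N})$. ∎

## E. Proof of Theorem 2

In the Catformer an increment $W_k\xi_k$ is appended to $z_{k-1}$. With $\nu_k(z)=\mathbb E_k\|\xi_k\|^2$ as before,
$$\mathbb E_k\|z_k\|^2=\|z_{k-1}\|^2+d\,\nu_k(z).$$
Suppose $\nu_k(z)\le\alpha_k\|z_{k-1}\|^2+F_k$, with $\alpha_k,F_k\ge0$ predictable. Put $\Pi_k=\prod_{l\le k}(1+d\alpha_l)$, with products and sums taken from the starting time. Then
$$\frac{\|z_k\|^2}{\Pi_k}-d\sum_{l\le k}\frac{F_l}{\Pi_l}\quad\text{is a supermartingale.}\tag{15}$$
Stop it before the sum exceeds a given level, and use the maximal inequality. This shows that $\sup_k\|z_k\|^2/\Pi_k$ is finite almost surely where the sum is finite. It is $O_{\mathbb P}(B)$ whenever the initial value and the sum are $O_{\mathbb P}(B)$. This replaces Lemma 2.

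The one-step estimates in (6)–(8) and Lemma 4 involve Gaussian matrices only through their action on finitely many predictable vectors. Their constants therefore do not depend on the growing dimension of the stream.

**Forward pass.** The martingale strong law gives
$$(r_k^a)^2=d\sum_{l\le k}\zeta_l^a+o(k^{2/3})$$
almost surely. Hence $(r_k^a)^2\asymp k$ and $d\varepsilon_k=k^{-1}(1+o(k^{-1/3}))$. Expanding $\log(1+\varepsilon_k^a\|y_k^a\|^2)$ gives
$$d\sum_{l\le k}\varepsilon_l^a\zeta_l^a=\log k+O(1).$$

Repeat the induction of Proposition 2, with the enlarged $\alpha_k$ from (8). Now $\Pi_k=k^{p+o(1)}$ and $F_k=O(k^{-2\delta})$. Taking $p<1$ with $p>1-2\delta$ makes the sum in (15) finite. So Proposition 2 holds for the Catformer, and hence so does Lemma 4.

These eventual bounds are predictable conditions that hold for all $k>i$ with probability tending to one. Below we stop each process just before their first failure. All $o_{\mathbb P}$ and $O_{\mathbb P}$ statements refer to $i\to\infty$.

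**The first token.** Start $w$ at time $i$ from a fixed unit vector in the last $d$ coordinates. The increments of $\langle x_k,w_k\rangle$ are $\|w_{k-1}\|X_k$, where $\mathbb E_kX_k=0$ and $\mathbb E_kX_k^2\le C/k$. The norms $\|w_k\|$ are nondecreasing, so summation by parts gives
$$\frac{|\langle x_k,w_k\rangle|}{\|w_k\|}\le\|y_i\|+2\max_{l\le k}\Big|\sum_{i<l'\le l}X_{l'}\Big| .$$
Let $c_k$ be the cosine between $x_k$ and $w_k$. By Doob's inequality, the maximum of $c_k^2$ over $k\ge i$ in $[2^j,2^{j+1})$ has mean at most $Cj2^{-j}$. Thus both $\sup_{k\ge i}c_k^2$ and $\sum_{k>i}\varepsilon_kc_{k-1}^2$ are $o_{\mathbb P}(1)$.

The relative increment of $\|w_k\|^2$ is nonnegative. Its conditional mean is $d\chi_k\varepsilon_k(1-c_{k-1}^2)$, and its conditional second moment is $O(k^{-2})$. Take logarithms and use Doob's inequality again. Uniformly in $N\ge i$, both $\|w_N\|^2$ and $\|P_N^1w_N\|^2$ equal
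$$(1+o_{\mathbb P}(1))\,(N/i)^\chi\,\|w_i\|^2.\tag{16}$$
By polarization, (16) holds simultaneously for all starting vectors in this $d$-dimensional block.

**The other tokens.** Start a fixed tangent supported in the last block of each token, and put
$$B_i=\max_b\|z_i^b\|^2+i^{-\delta_1}\|w_i^1\|^2.$$
We claim that $\sup_{k\ge i}\|z_k^a\|^2(k/i)^{-p_a}=O_{\mathbb P}(B_i)$ for some $p_a<\chi$.

By (16) and induction on $a$, the forcing in Lemma 4 is at most $O_{\mathbb P}(B_i)\,k^{-1}(k/i)^{p_0}$, with $p_0<\chi$. Choose $\eta>0$ so that $p_a=\chi-\frac38+\eta$ lies in $(p_0,\chi)$. With $\alpha_k=(\chi'_k+\eta)\varepsilon_k$ we have $\Pi_k\asymp(k/i)^{p_a}$. The sum in (15) is then $O_{\mathbb P}(B_i)$, which proves the claim.

Apply the claim to a fixed basis made of tangents with all $w^a$ equal and tangents with $w^1=0$. By linearity it holds simultaneously for all starting tangents. Therefore, uniformly in $N\ge i$,
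$$\Big\|\dot u_N^a-\frac{P_N^1w_N^1}{r_N^1}\Big\|\le\frac{(N/i)^{\chi/2}}{\sqrt N}\Big(O_{\mathbb P}(1)\max_b\|z_i^b\|+o_{\mathbb P}(1)\|w_i^1\|\Big).\tag{17}$$

**Parameter gradients.** Each scalar parameter of block $i$ starts such a tangent, namely the corresponding column of $(\partial y_i^a/\partial\theta_i)_a$. We have
$$\|\partial y_i^a/\partial\theta_i-\partial y_i^1/\partial\theta_i\|_F=o_{\mathbb P}(1).$$
For $W_i$ and $W^V$ this follows from the alignment of tokens. For $W^F$ it follows from alignment and the estimate on $\phi'$ in Lemma 4. For $W^Q$ and $W^K$, every derivative contains a factor $u^b-u^1$.

Sum the squares in (16) and (17) over these columns. Use $(r_N^1)^2\sim dN$ and the tightness of $\Omega_i$. Uniformly in $N\ge i$, we obtain
$$g_{i,N}=\frac{(N/i)^\chi}{N}\big(\Omega_i+o_{\mathbb P}(1)\big).$$
Finally, $S_i-S_{i-1}\sim1/i$, and $S_N-S_i=\log(N/i)+o(1)$ uniformly in $N\ge i$. This proves the theorem. ∎
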